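# An Order-Optimal Hybrid Observer for a Noisy Distributed Linear System Without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible order of accuracy is determined for $m\ge2$ agents who share no clock and must each estimate the state of $dx=Ax\,dt+B\,dv_0$, $dy_i=C_ix\,dt+dv_i$, where the $v_i$ are independent Wiener processes. Agent $i$ senses $y_i$. Message delays are unknown. The clocks run at the correct rate but have unknown offsets with a known, arbitrarily large bound. It is assumed that (i) the system is jointly observable and no $C_i$ is zero, (ii) $(A,B)$ is controllable, (iii) the graph joining agents whose outputs have a nonzero cross-spectrum is connected, as it is for almost every $B$, and (iv) the changing network can relay data in bounded time. A hybrid observer is constructed which uses the process itself as a clock. In probability, its synchronization error has order $1/\psi(t)$ and its state error has order $1+\phi(t)/\psi(t)$, for explicit functions $\phi$ and $\psi$ determined by $A$ and the $C_i$. No algorithm improves either order, even on a complete graph with arbitrarily small offsets and delays. A rank condition which is necessary and sufficient for errors bounded in probability follows. The spectrum and Jordan structure of $A$ are unrestricted.

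## I. Introduction

Wang, Morse, Fullmer and Liu [1] gave a hybrid observer with which a network of agents can estimate the state of a jointly observable linear system while the neighbor graph changes. They closed by naming three things their model leaves out: transmission delays, the lack of a common clock, and noise. For the last they asked for an optimal estimator comparable to the Kalman filter.

These difficulties interact. With a common clock, time stamps reveal the delays. With known delays, messages reveal the clock offsets. When neither is available, the network alone cannot separate the two, and a timing error $\delta$ causes a state error of about $\delta Ax(t)$. For a noise-driven oscillator or double integrator this is already unbounded, however small $\delta$ is.

The only remaining source of timing information is the process. This paper determines how much it provides, for controllable and jointly observable systems with white noises and constant clock offsets. We prove a lower bound valid for all estimators, and construct an observer which attains it in order whenever a generic correlation condition holds and the network relays data in bounded time.

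## II. The Problem

There are $m\ge2$ agents, labeled by $\mathbf m=\{1,\dots,m\}$. The process and its outputs are
$$dx=Ax\,dt+B\,dv_0,\qquad dy_i=C_ix\,dt+dv_i,\quad i\in\mathbf m. \tag{1}$$
Here $x\in\mathbb R^n$, $x(0)$ is any fixed vector, and $v_0,\dots,v_m$ are independent standard Wiener processes. Throughout, $(A,B)$ is controllable, no $C_i$ is zero, and (1) is jointly observable.

Agent $i$ is switched on at an unknown time $\theta_i\in[0,h]$. At real time $t$ its clock reads $s=t-\theta_i$, and it senses the *record* $y_i(\theta_i+s)-y_i(\theta_i)$, $s\ge0$. The agents know $h$ and the matrices in (1). The relative offsets $\vartheta_i=\theta_i-\theta_1$ form a vector $\vartheta$ in
$$\mathcal D=\{\delta\in\mathbb R^m:\delta_1=0\}.$$

Messages travel along the arcs of a directed neighbor graph $\mathbb N(t)$. The graph and the delays are unknown functions of time which do not depend on the noises. Call the network *relaying* if anything an agent broadcasts can be passed to all agents within a bounded time. This is so, for example, if $\mathbb N(t)$ is always strongly connected, delays are bounded, and agents keep broadcasting what they hold.

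Write $x_i(s)$ for agent $i$'s estimate of the current state when its clock reads $s$. The problem is to find the least possible order of growth of
$$\mathcal E(s)=\max_{i\in\mathbf m}|x_i(s)-x(\theta_i+s)|.$$

Let $H_i(\lambda)=C_i(\lambda I-A)^{-1}B$. The *correlation graph* joins $i\neq j$ when $H_i(\lambda)H_j(-\lambda)'\not\equiv0$. If $B$ has one column, this is an outer product of nonzero rational vectors, so the graph is complete. It is therefore complete for all $B$ of any given size outside a proper algebraic set.

### A. Background

The closest earlier work is [2], which extends [1] to asynchronous iterations. For agents with mismatched event times it obtains convergence only when $A$ is stable. The observer in [3] handles unstable systems on very general graph sequences, but uses a shared time index.

That unknown delays hide clock offsets is classical [4], [5], and the network (9) below is the usual construction. Estimating a time shift by cross-correlation is also classical [6]. Offsets have been estimated from plant measurements in the calibration literature [7], [8], and [9] discusses the pitfalls of adding them to the state of a recursive filter. Stabilization despite an offset is studied in [10].

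The square-root, polynomial and exponential rates found below resemble those for stationary, unit-root and explosive autoregressions [11], [12]. The lower bound uses Le Cam's testing method [13] and the idea, from rigidity theory, that infinitesimal motions at generic points extend to finite ones [14]. We know of no published determination of the attainable error for the problem posed here.

## III. Observer

As in [1], each agent runs a local observer and a local parameter estimator. The parameter now includes $\vartheta$.

Let $L_i$ have full row rank and kernel equal to the unobservable space of $(C_i,A)$. Define $\bar A_i,\bar C_i$ by $L_iA=\bar A_iL_i$ and $C_i=\bar C_iL_i$. Stack the $L_i$ into a matrix $L$, which is injective, and let $\bar A=\operatorname{diag}\{\bar A_i\}$.

Let $N$ be the nilpotent part of $A$. Let $P_\sigma$ be the spectral projection for the eigenvalues with real part $\sigma$. Define $P_{>\sigma}$ and $P_{\ge\sigma}$ likewise, and put $P_+=P_{>0}$. These matrices are polynomials in $A$, and a bar will denote the same polynomial in $\bar A$.

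Let $\Pi$ be a surjective linear map with kernel $\operatorname{im}L$. The matrix $L^\dagger=\sum_\sigma P_\sigma(L'L)^{-1}L'\bar P_\sigma$ satisfies $L^\dagger L=I$ and $L^\dagger\bar P_\sigma=P_\sigma L^\dagger$. For $\delta\in\mathbb R^m$ put
$$D(\delta)=\operatorname{diag}\{\delta_iI\},\qquad E(\delta)=\operatorname{diag}\{e^{\bar A_i\delta_i}\},\qquad F(\delta)=\Pi E(\delta)L.$$
Thus $F(\delta)x$ measures the inconsistency among the agents' views of $x$ caused by timing errors $\delta$.

### A. Local Observer $i$

Agent $i$ computes the finite-window estimate
$$w_i(t)=G_i^{-1}\int_{t-1}^te^{\bar A_i'(u-t)}\bar C_i'\,dy_i(u),\qquad G_i=\int_0^1e^{-\bar A_i'u}\bar C_i'\bar C_ie^{-\bar A_iu}\,du.$$
Its error $w_i(t)-L_ix(t)$ is a Wiener integral over $[t-1,t]$ with a fixed kernel. Hence the residual
$$r_i(t)=w_i(t)-e^{\bar A_i}w_i(t-1)$$
is a stationary Gaussian moving average. Write $R_{ij}(\tau)=\mathbb E\,r_i(t+\tau)r_j(t)'$.

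Agent $i$'s event times are those at which its clock reads $kT\ge1$. Here $1/T$ is an integer and $T$ is small enough for Lemma 2. At each event it broadcasts $k$ and $z_i(k)=w_i(\theta_i+kT)$, and all agents relay these data. Stacking them and putting $p_k=x(\theta_1+kT)$ gives
$$z(k)=E(\vartheta)Lp_k+\eta(k). \tag{2}$$
The sequence $\eta(k)$ is zero-mean, stationary and Gaussian, and terms more than a fixed distance apart are independent.

### B. Local Parameter Estimator $i$

Let $\ell$ be the largest index up to which agent $i$ holds all the $z(k)$. It outputs zero until $\ell$ is large enough for the following steps to be defined.

*Correlate.* For each edge $\{i',j\}$ of a fixed spanning tree of the correlation graph, and each integer $a$ with $|a|T\le h+3$, average $r_{i'}(\theta_{i'}+(k+a)T)\,r_j(\theta_j+kT)'$ over the available $k$. Choose $\tau\in[-h,h]$ so that the matrices $R_{i'j}(\tau+aT)$ best fit these averages in least squares. This estimates $\theta_{i'}-\theta_j$. Summing along the tree gives a preliminary estimate $\tilde\vartheta$.

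*Average.* Let $\mathcal B$ consist of the $2n+5$ largest integers $b$ with $2^{b+1}\le\ell$. For $b\in\mathcal B$ form
$$\bar z_b=2^{-b}\sum_{2^b\le k<2^{b+1}}e^{-(\bar A-\bar N)kT}\bar P_0z(k). \tag{3}$$

*Fit.* Let $\hat\vartheta$ minimize
$$J(\tau)=\sqrt\ell\,|\tau-\tilde\vartheta|+\sqrt\ell\sum_{b\in\mathcal B}|\Pi E(-\tau)\bar z_b|+|\Pi E(-\tau)z(\ell)| \tag{4}$$
over $\tau\in\mathcal D\cap[-h,h]^m$. Ties in all minimizations are broken lexicographically. The state estimate is
$$x_i(s)=e^{A(s-\ell T+\hat\vartheta_i)}L^\dagger E(-\hat\vartheta)z(\ell). \tag{5}$$

## IV. Main Result

We write $O_P$ and $o_P$ for orders in probability as time tends to infinity, and $f\asymp g$ when $f/g$ eventually lies between two positive constants. The speed of the process is measured by
$$\phi(t)=\Big(\int_0^t\|Ae^{Au}\|^2du\Big)^{1/2}. \tag{6}$$

**Theorem 1.** *Let (1) satisfy the standing assumptions of Section II. Let $\psi$ be given by (11) or (12) below, and put $\gamma=1+\phi/\psi$. Fix any $h>0$ and $x(0)$.*

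*(a) Suppose the correlation graph is connected. For every $\theta\in[0,h]^m$ and every relaying network, the observer of Section III satisfies*
$$|\hat\vartheta(s)-\vartheta|=O_P(1/\psi(s)),\qquad \mathcal E(s)=O_P(\gamma(s)). \tag{7}$$
*If no eigenvalue of $A$ has positive real part, then also*
$$\mathbb E\,\mathcal E(s)^2=O(\gamma(s)^2). \tag{8}$$

*(b) Let $\theta$ be uniform on $[0,h]^m$ and independent of the noises. Let the neighbor graph be complete, with constant delay*
$$h+\theta_i-\theta_j\in[0,2h] \tag{9}$$
*from $j$ to $i$. For any causal estimators, with unlimited memory and messages, and any positive function $\epsilon(s)\to0$,*
$$\Pr\{|\hat\vartheta(s)-\vartheta|\le\epsilon(s)/\psi(s)\}\to0,\qquad \Pr\{\mathcal E(s)\le\epsilon(s)\gamma(s)\}\to0.$$

To define $\psi$, let $M(x)$ be the derivative at zero of $\delta\mapsto F(\delta)x$ on $\mathcal D$:
$$M(x)\delta=\Pi D(\delta)LAx,\qquad\delta\in\mathcal D.$$
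Since $M(x)$ is linear in $x$, each injectivity condition below holds for almost every $x$ if it holds for one.

*Exponential case: $M(P_+x)$ is injective for some $x$.* Let $\beta>0$ be the largest real part of an eigenvalue for which $M(P_{\ge\beta}x)$ is injective for some $x$. By Lemma 1 there is an integer $\kappa$ such that, for almost every $x$,
$$\min\{|M(e^{Nt}P_\beta x)\delta|:\ |\delta|=1,\ M(P_{>\beta}x)\delta=0\}\asymp t^\kappa. \tag{10}$$
It is zero if $NP_\beta=0$. Set
$$\psi(t)=t^\kappa e^{\beta t}. \tag{11}$$

*Polynomial case: $M(P_+x)$ is never injective.* Put $\beta=0$. The subspaces
$$\mathcal D_k=\{\delta\in\mathcal D:\Pi D(\delta)LAN^kP_0=0\},\qquad k\ge0,$$
increase to $\mathcal D_n=\mathcal D$. Let $q$ be the least $k$ such that $\mathcal D_k\cap\ker M(P_+x)\ne0$ for all $x$. Set
$$\psi(t)=t^{\max\{q,\,1/2\}}. \tag{12}$$

When $Ae^{At}$ is unbounded, let $\alpha\ge0$ be the largest real part of an eigenvalue, and let $\nu$ be the largest integer with $AN^\nu P_\alpha\neq0$.

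**Corollary 1.** *Under the standing assumptions, suppose the correlation graph is connected and fix $h>0$. Estimators with $\mathcal E(s)=O_P(1)$ for all $\theta$ and all relaying networks exist if and only if one of the following holds:*

1. *$Ae^{At}$ is bounded on $[0,\infty)$;*
2. *$Ae^{At}$ is unbounded, $\alpha=0$, and $\mathcal D_\nu=0$;*
3. *$\alpha>0$, and $M(N^\nu P_\alpha x)$ is injective for some $x$.*

*In the first two cases the mean-square error can be kept bounded.*

The criterion does not involve $h$. Arbitrarily large offsets can be tolerated whenever arbitrarily small ones can.

### A. Examples

Take the example of [1], driven by white noise through the disturbance direction used there, $B=[1\ 1\ 1\ 1]'$. This pair $(A,B)$ is controllable and $B$ has one column. The only redundancy among the $L_ix$ is a coordinate, seen by agents 1 and 2, which is constant under $e^{At}$. So $M\equiv0$ and $\psi(t)=t^{1/2}$. The optimal error has order $t^{-1/2}e^{0.1t}$, and no redesign makes it bounded.

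Next let $x^{(2)},\dots,x^{(m)}$ be the states of independent copies of a controllable, observable system $(C_0,A_0,B_0)$. Agent $j\ge2$ senses $C_0x^{(j)}$, and agent 1 senses $C_0\sum_jx^{(j)}$. The correlation graph is a star, and $M(x)\delta=\sum_j\delta_jA_0x^{(j)}$. Theorem 1 gives the following orders, where $a>0$.

| $A_0$ | agents | clock error | state error |
|---|---|---|---|
| chain of $d\ge2$ integrators | any $m$ | $t^{1-d}$ | $1$ |
| eigenvalues $\pm\mathrm i$ | any $m$ | $t^{-1}$ | $1$ |
| eigenvalues $a\pm\mathrm i$ | $m\le3$ | $e^{-at}$ | $1$ |
| eigenvalues $a\pm\mathrm i$ | $m\ge4$ | $t^{-1/2}$ | $t^{-1/2}e^{at}$ |
| $2\times2$ Jordan block at $a$ | $m=3$ | $te^{-at}$ | $t^2$ |

## V. Analysis

The letter $c$ denotes positive constants which do not depend on time and may change from line to line. We begin with some elementary estimates.

Since $\operatorname{im}L$ is $\bar A$-invariant, $\Pi\bar A=\hat A\Pi$ for some $\hat A$. Thus $F(\delta)A=\hat AF(\delta)$ and $M(Ax)=\hat AM(x)$. The minimal polynomial of $A$ annihilates $\bar A$ and $\hat A$, so $p(A)\mapsto p(\hat A)$ is a well-defined linear map. Consequently, for every polynomial $P$ in $A$,
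$$|F(\delta)Px|\le c\|P\|\,|F(\delta)x|,\qquad |M(Px)\delta|\le c\|P\|\,|M(x)\delta|. \tag{13}$$
For bounded $\delta$, Taylor's formula gives
$$|(E(\delta)-I)Lx|\le c|\delta||Ax|,\qquad |F(\delta)x-M(x)\delta|\le c|\delta|^2|x|. \tag{14}$$
Since $I-LL^\dagger$ vanishes on $\ker\Pi$,
$$|(I-LL^\dagger)z|\le c|\Pi z|. \tag{15}$$

The Gaussian vector $Ax(t)$ has second moment at most $c\phi(t)^2$ for $t\ge1$. Its total variance is at least $c\phi(t)^2$, because controllability gives $\int_k^{k+1}\|Ae^{Au}B\|^2du\ge c\|Ae^{Ak}\|^2$. Hence, if $A\ne0$,
$$|Ax(t)|/\phi(t)\ \text{has bounded moments of all orders},\qquad \phi(t)/|Ax(t)|=O_P(1). \tag{16}$$

Write $\mathcal X_+=\operatorname{im}P_+$. The first lemma identifies the timing errors which are hardest to detect.

**Lemma 1.** *In the exponential case, (10) holds for some integer $\kappa$. In either case, for almost every $\zeta_0\in\mathcal X_+$ there is a smooth function $d(\zeta,\varepsilon)\in\mathcal D\setminus\{0\}$, defined near $(\zeta_0,0)$, with $M(P_{>\beta}\zeta)d=0$. In the polynomial case $d\in\mathcal D_q$. In the exponential case*
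$$|M(e^{As}P_\beta\zeta)\,d(\zeta,1/s)|\le c\psi(s). \tag{17}$$

**Proof of Lemma 1:** In the polynomial case, the restriction of $M(\zeta)$ to $\mathcal D_q$ has a nonzero kernel. Its rank is locally constant almost everywhere, so the kernel has a smooth nonzero local section.

In the exponential case $\ker M(P_{>\beta}\zeta)\ne0$, by the maximality of $\beta$. Off a proper algebraic set, Cramer's rule gives this kernel a basis matrix $V(\zeta)$ with polynomial entries. Let $Q(\zeta,t)$ be the Gram matrix of the columns of $M(e^{Nt}P_\beta\zeta)V(\zeta)$. For generic $\zeta$ it is positive definite for all real $t$, by (13) and the injectivity of $M(P_{\ge\beta}\zeta)$. Its inverse is rational, so
$$Q(\zeta,t)^{-1}=t^{-2\kappa}\Omega(\zeta,1/t),$$
with $\Omega$ smooth and nonzero near $(\zeta_0,0)$ for generic $\zeta_0$. The exponent is even by positivity for both signs of $t$. This proves (10).

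Choose $u$ with $\Omega(\zeta_0,0)u\neq0$ and put $d=V\Omega u$. Then $|M(e^{Nt}P_\beta\zeta)d|^2=t^{2\kappa}u'\Omega u$. Finally, $e^{\pm(A-N-\beta I)t}P_\beta$ is bounded, so (13) gives
$$|M(e^{At}P_\beta\zeta)\delta|\asymp e^{\beta t}|M(e^{Nt}P_\beta\zeta)\delta| \tag{18}$$
uniformly in $\zeta$ and $\delta$. This proves (17). $\square$

### A. Accuracy of the Observer

**Lemma 2.** *If the correlation graph is connected and $T$ is small enough, then $\sqrt\ell\,|\tilde\vartheta-\vartheta|$ has bounded moments of all orders.*

**Proof of Lemma 2:** Fix an edge $\{i,j\}$. The kernel from $dv_0$ to $r_i$ is supported on $[0,2]$ and is an exponential polynomial on $(0,1)$ and on $(1,2)$. Its Laplace transform is $V_i(\lambda)\bar C_i'H_i(\lambda)$, where
$$V_i(\lambda)=(I-e^{\bar A_i-\lambda I})\,G_i^{-1}\int_0^1e^{-(\bar A_i'+\lambda I)u}du$$
is invertible for almost all $\lambda$. The transform of $R_{ij}$ is therefore
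$$V_i(\lambda)\bar C_i'H_i(\lambda)H_j(-\lambda)'\bar C_jV_j(-\lambda)'.$$
It is not identically zero, since $\bar C_i'$ is injective on $\operatorname{im}\bar C_i$, and likewise for $j$. So $R_{ij}$ is nonzero, continuous, supported on $[-2,2]$, and equal to an entire function between consecutive integers.

Take a nonzero entry $g$ of $R_{ij}$, and let $\tau_*$ be the right end of its support. The derivative of $g$ has no zero on some interval $(\tau_*-\varepsilon,\tau_*)$. Take $T<\varepsilon$ for every tree edge.

Let $f(\tau)$ list the matrices $R_{ij}(\tau+aT)$, $|a|T\le h+3$. For $|\tau|\le h$, the largest $a$ with $g(\tau+aT)\neq0$ is the one with $\tau+aT\in[\tau_*-T,\tau_*)$. On this interval $g$ is strictly monotone with nonzero derivative. Thus $f$ is injective on $[-h,h]$, and at each $\tau$ one of its coordinates has a nonzero derivative. By compactness,
$$|f(\tilde\tau)-f(\tau)|\ge c(\tau)|\tilde\tau-\tau|,\qquad\tilde\tau\in[-h,h].$$

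The least-squares error is thus at most a constant times the deviation of the empirical averages from their mean $f(\theta_i-\theta_j)$. Each average splits into a fixed number of sums of independent, identically distributed variables with all moments. The $p$th moment of its deviation is therefore $O(\ell^{-p/2})$. $\square$

By (2) and (3), $\bar z_b=E(\vartheta)L\bar p_b+\bar\eta_b$. Here $\bar\eta_b$ is zero-mean Gaussian with variance $O(1/\ell)$, and
$$\bar p_b=2^{-b}\sum_{2^b\le k<2^{b+1}}e^{-(A-N)kT}P_0p_k.$$

**Lemma 3.** *Suppose $P_0\ne0$. On row vectors $f=fP_0$ put $\|f\|_\ell^2=\sum_{j\ge0}\ell^{2j+1}|fN^j|^2$, and let*
$$\rho_\ell=\min_{\|f\|_\ell=1}\ \max_{b\in\mathcal B}|f\bar p_b|.$$
*Then $\mathbb E\rho_\ell^{-4}$ is bounded for large $\ell$.*

**Proof of Lemma 3:** Expanding $e^{Nt}$ shows that $\mathbb E|f\bar p_b|^2\le c\|f\|_\ell^2$. Put $\tau=2^bT\asymp\ell$. We claim that, given the process up to time $\theta_1+\tau$, the variance of $f\bar p_b$ is at least $c\|f\|_\ell^2$.

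That variance equals
$$\int_\tau^{2\tau}|g(u)e^{-(A-N)u}P_0B|^2du,\qquad g(u)=2^{-b}\sum_{u\le kT<2\tau}fe^{N(kT-u)}.$$
Put $f_j=\tau^jfN^j/j!$ and scale $f$ so that $\sum_j|f_j|^2=1$. Uniformly in $f$ and $a\in[1,2]$, the Riemann sum $g(\tau a)$ differs by $o(1)$ from
$$g_*(a)=\sum_jf_j\frac{(2-a)^{j+1}}{j+1}.$$
Let $W$ be the mean value of the trigonometric polynomial $e^{-(A-N)u}P_0BB'P_0'e^{-(A-N)'u}$. Integrating its oscillating terms by parts, we find that the variance divided by $\tau$ is
$$\int_1^2g_*Wg_*'\,da+o(1)\ \ge\ c\sum_j|f_jW^{1/2}|^2+o(1).$$
The inequality holds because the powers of $2-a$ are linearly independent.

The image of $W$ is the smallest $(A-N)$-invariant subspace containing $\operatorname{im}P_0B$. By controllability, $\sum_kN^k\operatorname{im}W=\operatorname{im}P_0$. Hence for $\tau\ge1$,
$$|f_j|\le c\sum_k|f_jN^kW^{1/2}|\le c\sum_k|f_{j+k}W^{1/2}|.$$
This proves the claim.

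Conditioning on the blocks in turn gives $\Pr\{\max_b|f\bar p_b|\le2\varepsilon\}\le c\varepsilon^{2n+5}$ whenever $\|f\|_\ell=1$. The maximum of $|f\bar p_b|$ over all $b$ and all unit $f$ has bounded moments, so it exceeds $1/\varepsilon$ with probability at most $c\varepsilon^5$. For $\varepsilon<1$, the unit sphere has an $\varepsilon^2$-net with at most $(3/\varepsilon^2)^n$ points. A union bound gives $\Pr\{\rho_\ell\le\varepsilon\}\le c\varepsilon^5$, which suffices. $\square$

**Proof of Theorem 1(a):** Put $\delta=\vartheta-\hat\vartheta$ and $t=\theta_1+\ell T$. Since the network is relaying, $s-t$ is bounded. The inequality $J(\hat\vartheta)\le J(\vartheta)$, together with (2) and Lemma 2, gives
$$\sqrt\ell\,|\delta|+\sqrt\ell\sum_{b\in\mathcal B}|F(\delta)\bar p_b|+|F(\delta)x(t)|\le Z_\ell, \tag{19}$$
where $Z_\ell$ has bounded moments of all orders. By (2), (5) and (14),
$$|x_i(s)-x(\theta_i+s)|\le c|\delta||Ax(t)|+\text{a term with bounded second moment}. \tag{20}$$
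In view of (16), the bounds (7) will follow from $|\delta|=O_P(1/\psi(t))$.

The vector $\zeta_t=e^{-At}P_+x(t)$ converges exponentially fast in mean square to a Gaussian vector $\zeta$. By controllability, $\zeta$ is nondegenerate on $\mathcal X_+$, so the generic properties used to define $\psi$ hold at $\zeta$ almost surely. Put $\omega=|\delta|^2+|\delta||\zeta_t-\zeta|$. By (19), $\omega=o_P(1)|\delta|$. By (14), uniformly in the matrix $P$,
$$|M(P\zeta)\delta-F(\delta)P\zeta_t|\le O_P(1)\|P\|\,\omega. \tag{21}$$

*Exponential case.* By (13) and (19), $|F(\delta)P_{\ge\beta}\zeta_t|\le ct^ne^{-\beta t}Z_\ell$. Since $M(P_{\ge\beta}\zeta)$ is injective, (21) gives $|\delta|=O_P(t^ne^{-\beta t})$.

It follows that $\omega=O_P(e^{-(\beta+\varepsilon)t})$ for small $\varepsilon>0$. By (13) and (19), the same bound holds for $F(\delta)P_{>\beta}\zeta_t$, and so by (21) for $M(P_{>\beta}\zeta)\delta$. Hence $\delta$ lies within $O_P(e^{-(\beta+\varepsilon)t})$ of some $\check\delta\in\ker M(P_{>\beta}\zeta)$. Applying (21) with $P=e^{At}P_\beta$ gives
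$$M(e^{At}P_\beta\zeta)\check\delta=F(\delta)P_\beta x(t)+o_P(1)=O_P(1).$$
Now (10) and (18) show that $\check\delta$, and hence $\delta$, is $O_P(1/\psi(t))$.

*Polynomial case.* If $q=0$, the bound is contained in (19). Let $q\ge1$. Apply the definition of $\rho_\ell$ to the rows of $F(\delta)P_0$. With (19) and (13) this gives
$$\|F(\delta)N^{q-1}P_0\|\le cZ_\ell\rho_\ell^{-1}\ell^{-q},\qquad |F(\delta)\zeta_t|\le cZ_\ell e^{-\varepsilon t}.$$
By the minimality of $q$, the linear map
$$\delta\mapsto\big(\Pi D(\delta)LAN^{q-1}P_0,\ M(\zeta)\delta\big)$$
is almost surely injective on $\mathcal D$. Thus (14), (21) and Lemma 3 give $|\delta|=O_P(\ell^{-q})$.

*Mean square.* Let $P_+=0$ and $q\ge1$. The map just used is then not random. So there is a constant $\varepsilon_0>0$ such that $|\delta|\le cZ_\ell\rho_\ell^{-1}\ell^{-q}$ whenever $|\delta|\le\varepsilon_0$. When $|\delta|>\varepsilon_0$, (19) gives $|\delta|\le c|\delta|^{2q}\le cZ_\ell^{2q}\ell^{-q}$. By Lemma 3, $\psi(t)|\delta|$ has bounded third moment. For $q=0$ the same is immediate from (19). Hölder's inequality, (16) and (20) now give (8). $\square$

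### B. Limits on All Observers

Under (9), a message sent when the sender's clock reads $s$ arrives when the receiver's clock reads $s+h$. Everything an agent computes by clock time $s$ is therefore a function of the $m$ records on $[0,s]$, and that function does not depend on $\theta$. Independent randomization does not affect the argument below.

It is convenient to work with a *reference model*. Put
$$\tilde x(t)=\int_0^\infty\Phi(t-u)B\,dv_0(u),\qquad \Phi(u)=\begin{cases}e^{Au}(I-P_+),&u>0,\\-e^{Au}P_+,&u<0.\end{cases}$$
Let $x(t)=e^{At}\zeta+\tilde x(t)$, with $\zeta$ standard Gaussian on $\mathcal X_+$ and independent of $\theta$ and the noises. This process solves (1) from the initial state $\zeta+\tilde x(0)$.

Given $v_0$, that initial state has a positive density on $\mathcal X_+$. So the reference model has the same null sets as one whose initial state is Gaussian on $\mathcal X_+$ and independent of $v_0$. In the latter model, as in the true one, $x(t_0)$ is nondegenerate Gaussian for each $t_0>0$. Take $t_0=\min_i\theta_i$ and use the Markov property. The joint laws of $\theta$ and the complete records are then seen to be equivalent in the true and reference models. In particular, events in these variables whose reference probabilities tend to zero have true probabilities tending to zero.

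Write $\mathbb P^s_{\zeta,\theta}$ for the reference law of the records on $[0,s]$, given $\zeta$ and $\theta$. We compare these laws in total variation, using the following known result.

**Proposition 1** ([15, Theorem 1.1]). *Two Gaussian laws with the same mean and positive definite covariances $\Sigma_0,\Sigma_1$ are at total variation distance at most $\frac32\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_{\rm HS}$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

The bound does not depend on dimension. It therefore extends to Gaussian signals observed in white noise, by projection onto finitely many eigenvectors of $\Sigma_0$.

**Lemma 4.** *Let $s\ge1$, let $\theta$ and $\theta^\circ=\theta-\delta$ lie in $[0,h]^m$, and let $\zeta\in\mathcal X_+$. Put $\Lambda_s=e^{-As}L^\dagger e^{\bar As}$ and $\zeta^\circ=\Lambda_sE(\delta)L\zeta$. Then*
$$\operatorname{TV}(\mathbb P^s_{\zeta,\theta},\mathbb P^s_{\zeta^\circ,\theta^\circ})\le c\big(|F(\delta)e^{As}\zeta|+\varrho\big),\qquad \varrho=\sqrt s\,|\delta|+\sum_{j=0}^{n-1}s^{j+1}\|F(\delta)N^jP_0\|.$$

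**Proof of Lemma 4:** *Means.* At clock time $u$ the mean signals differ by $\operatorname{diag}\{\bar C_i\}e^{\bar A(u-s)}y$, where
$$y=e^{\bar As}\big(E(\theta)L\zeta-E(\theta^\circ)L\zeta^\circ\big)=E(\theta^\circ)(I-LL^\dagger)E(\delta)Le^{As}\zeta.$$
Since $y\in\operatorname{im}\bar P_+$, this difference has $L^2[0,s]$ norm at most $c|y|$. By (15), $|y|\le c|F(\delta)e^{As}\zeta|$. In white noise, a deterministic change of signal changes the law by at most half its $L^2$ norm. It remains to compare the centered laws, and we may assume $\varrho\le1$.

*Covariances.* Let $K_0:L^2[0,\infty)\to L^2[0,s]$ be the integral operator which produces the signals $C_i\tilde x(\theta_i^\circ+\cdot)$ from the noise $dv_0$. Let $K_1$ be the corresponding operator for $\theta$. The two covariances are $\Sigma_k=I+K_kK_k'$, $k=0,1$.

Put $Y=\Sigma_0^{-1/2}K_0$. Then $\|Y\|_{\rm HS}^2=\operatorname{tr}[K_0K_0'(I+K_0K_0')^{-1}]$ is the least integrated mean-square error in estimating the signals from the records. The estimates $\bar C_iw_i$, replaced by zero during the first time unit, have bounded error variance. Hence
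$$\|Y\|\le1,\qquad\|Y\|_{\rm HS}\le c\sqrt s. \tag{22}$$

Let $x^0=P_0\tilde x$ and $\tilde\Phi=(I-P_0)\Phi$. The function $\tilde\Phi$ decays exponentially in both directions and has bounded variation. We have
$$\tilde x(t+\delta_i)-\tilde x(t)=(e^{A\delta_i}-I)x^0(t)+\int_0^\infty k_i(t-u)B\,dv_0(u),$$
$$k_i(u)=\tilde\Phi(u+\delta_i)-\tilde\Phi(u)+e^{A(u+\delta_i)}P_0\,(1_{u>-\delta_i}-1_{u>0}).$$
Write $K_1-K_0=\Delta_1+\Delta_2$ for the corresponding splitting, and put $Y_k=\Sigma_0^{-1/2}\Delta_k$. Since $\|k_i\|_{L^1}\le c|\delta|$ and $\|k_i\|_{L^2}\le c$,
$$\|Y_2\|\le c|\delta|,\qquad\|Y_2\|_{\rm HS}\le c\sqrt s. \tag{23}$$

The signal $f$ produced by $\Delta_1$ may be large. We show that a small change in the process noise nearly reproduces it. Put
$$\Gamma=L^\dagger(E(\delta)-I)L,\qquad U=(I-LL^\dagger)E(\delta)L.$$
Then $(E(\delta)-I)L=L\Gamma+U$ and $\|\Gamma\|\le c|\delta|$, and $\Gamma$ commutes with $P_0$. Also $L(\Gamma A-A\Gamma)=\bar AU-UA$. By (13) and (15),
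$$|Ux|+|(\Gamma A-A\Gamma)x|\le c|F(\delta)x|.$$
Expanding $e^{Nu}$ gives
$$\mathbb E\int_0^{s+h}|F(\delta)x^0(t)|^2dt\le c\varrho^2.$$

By controllability, choose $G$ so that $A+P_0BG$ is stable on $\operatorname{im}P_0$. On $[0,s+h]$ let
$$\dot\xi=A\xi+P_0Bg,\qquad\xi(0)=0,\qquad g=G\chi,\qquad\chi=\xi-\Gamma x^0,$$
and set $g=0$ elsewhere. Then
$$d\chi=(A+P_0BG)\chi\,dt+(A\Gamma-\Gamma A)x^0dt-\Gamma P_0B\,dv_0.$$
Stability and the preceding bounds give $\mathbb E\int_0^{s+h}(|\chi|^2+|g|^2)\,dt\le c\varrho^2$.

The $i$th component of $f-K_0g$ is
$$\bar C_i(Ux^0)_i-C_i\chi-C_i(\tilde\Phi*Bg),$$
evaluated at $\theta_i^\circ+\cdot$. Hence $\mathbb E\|f-K_0g\|^2\le c\varrho^2$. Since $Y$ and $\Sigma_0^{-1/2}$ are contractions,
$$\|Y_1\|_{\rm HS}^2=\mathbb E\|\Sigma_0^{-1/2}f\|^2\le2\mathbb E\|g\|^2+2\mathbb E\|f-K_0g\|^2\le c\varrho^2. \tag{24}$$

Finally,
$$\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I=(Y+Y_1+Y_2)(Y+Y_1+Y_2)'-YY'.$$
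The terms containing $Y_1$ have Hilbert–Schmidt norm at most $c\varrho$, by (24). The others have norm at most $c\sqrt s\,|\delta|$, by (22) and (23). Proposition 1 completes the proof. $\square$

The next lemma shows that higher-order terms in $\delta$ cannot improve the polynomial rate.

**Lemma 5.** *Let $\delta\in\mathcal D_q$ with $|\delta|\le1$. If $q=0$, then $F(\delta)P_0=0$. If $q\ge1$, then $\|F(\delta)N^jP_0\|\le c|\delta|^{(j+1)/q}$ for all $j\ge0$.*

**Proof of Lemma 5:** The hypothesis says that $D(\delta)\bar A\bar N^q\bar P_0$ maps $\operatorname{im}L$ into itself. So do its powers. Its factors commute, so $\Pi D(\delta)^pLA^pN^jP_0=0$ whenever $pq\le j$. In the series
$$F(\delta)N^jP_0=\sum_{p\ge1}\frac1{p!}\,\Pi D(\delta)^pLA^pN^jP_0,$$
only terms with $pq\ge j+1$ remain. $\square$

**Proof of Theorem 1(b):** *Step 1: indistinguishable alternatives.* Take $\zeta_0$ and $d$ as in Lemma 1. Let $\mathcal O\subset\mathcal X_+\times(0,h)^m$ be a small closed ball whose center has first component $\zeta_0$. For $(\zeta,\theta)\in\mathcal O$ solve
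$$\frac{d\delta}{dr}=d(\xi,1/s),\qquad\frac{d\xi}{dr}=L^\dagger D\big(d(\xi,1/s)\big)LAP_{>\beta}\xi,\qquad\delta(0)=0,\quad\xi(0)=\zeta.$$
Since $M(P_{>\beta}\xi)d=0$, the vector $D(d)LAP_{>\beta}\xi$ lies in $\operatorname{im}L\cap\operatorname{im}\bar P_{>\beta}$. Differentiation then shows that $E(-\delta)LP_{>\beta}\xi$ is constant. Therefore
$$E(\delta(r))LP_{>\beta}\zeta=LP_{>\beta}\xi(r),\qquad\delta(r)=r\,d(\zeta,1/s)+O(r^2). \tag{25}$$
In particular $F(\delta(r))e^{As}P_{>\beta}\zeta=0$, by (13).

Put $r_s=\sqrt{\epsilon(s)}/\psi(s)$ and fix an integer $K$. For $0\le k<K$ define
$$\mathcal T_k(\zeta,\theta)=\big(\Lambda_sE(\delta)L\zeta,\ \theta-\delta\big),\qquad\delta=\delta(kr_s).$$
We claim that, uniformly on $\mathcal O$, the bound in Lemma 4 tends to zero and $\mathcal T_k$ tends to the identity in $C^1$.

In the polynomial case $F(\delta)e^{As}\zeta=0$. Also $\delta\in\mathcal D_q$, so $\varrho\to0$ by Lemma 5 and (12). By (25), the first component of $\mathcal T_k$ is $\xi(kr_s)$. The claim follows.

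In the exponential case $r_s$ is exponentially small, so $\varrho\to0$. Split $\zeta$ according to real parts greater than, equal to and less than $\beta$. Then (14), (17) and (25) give, for some $\varepsilon>0$,
$$|F(\delta)e^{As}\zeta|\le c\big(r_s\psi(s)+r_s^2s^ne^{\beta s}+r_se^{(\beta-\varepsilon)s}\big)\to0.$$
The first component of $\mathcal T_k$ is $\zeta+\Lambda_s(E(\delta)-I)L\zeta$. The matrix $\Lambda_s$ grows at most polynomially, because $L^\dagger\bar P_\sigma=P_\sigma L^\dagger$. Both $\delta$ and $\partial\delta/\partial\zeta$ are $O(r_s)$. The claim follows here too.

*Step 2: the clock error.* Let
$$\pi_s(\zeta,\theta)=\mathbb P^s_{\zeta,\theta}\{|\hat\vartheta(s)-\vartheta|\le\epsilon(s)/\psi(s)\}.$$
By (25), the relative offsets of the $K$ points $\mathcal T_k(\zeta,\theta)$ are at mutual distances at least $cr_s$. For large $s$ this exceeds $2\epsilon(s)/\psi(s)$, so the $K$ success events are disjoint. Step 1 gives
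$$\sum_{k<K}\pi_s\circ\mathcal T_k\le1+o(1)$$
uniformly on $\mathcal O$.

Because $\mathcal T_k$ tends to the identity in $C^1$ and $0\le\pi_s\le1$, a change of variables gives $\int_{\mathcal O}\pi_s\circ\mathcal T_k=\int_{\mathcal O}\pi_s+o(1)$. Hence $\limsup\int_{\mathcal O}\pi_s\le\operatorname{vol}(\mathcal O)/K$. Since $K$ is arbitrary, the integral tends to zero. Countably many such balls cover almost all parameters. The success probability thus tends to zero in the reference model, and so in the true model.

*Step 3: the state error.* The function $\gamma$ is either bounded or tends to infinity. Suppose first that $\gamma\to\infty$. Enlarging $\epsilon$ if necessary, assume $\epsilon\gamma\ge1$. For $\tau,\tilde\tau\in[-h,h]$ sufficiently close, and all $y$,
$$|(e^{A\tau}-e^{A\tilde\tau})y|\ge c|\tau-\tilde\tau||Ay|.$$
Cover the possible values of $\vartheta$ by finitely many boxes whose sides are that short. For each box, estimate $\vartheta_i$ by minimizing $|x_i(s)-e^{A\tau}x_1(s)|$ over its $i$th side. This is a function of the records on $[0,s]$.

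On the event $\mathcal E(s)\le\epsilon\gamma$,
$$|x_i(s)-e^{A\vartheta_i}x_1(s)|=O_P(\epsilon\gamma),\qquad|Ax_1(s)|\ge|Ax(\theta_1+s)|-c\epsilon\gamma.$$
By (16), the estimate belonging to the correct box then has error $O_P(\epsilon\gamma/\phi)=O_P(\epsilon/\psi)$. Apply Step 2, with $\sqrt\epsilon$ in place of $\epsilon$, to each of the finitely many estimates. It follows that $\Pr\{\mathcal E(s)\le\epsilon\gamma\}\to0$.

Suppose finally that $\gamma$ is bounded. Put $t=\theta_1+s$, and reveal $\theta$, all measurements, and $x$ outside $(t-1,t+1)$. The conditional law of $x(t)$ is Gaussian, with a covariance which does not depend on $t$. This covariance is nonsingular. Indeed, it is nonsingular given only $x(t\pm1)$, by controllability, and measurements in white noise over a bounded interval multiply the law by a positive density. So the probability of an error at most $\epsilon(s)\gamma(s)$ tends to zero. $\square$

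**Proof of Corollary 1:** By Theorem 1, bounded error is attainable exactly when $\phi/\psi$ is bounded. For necessity, take $\epsilon=\gamma^{-1/2}$ and average over $\theta$.

If $Ae^{At}$ is bounded, then $\phi(t)=O(\sqrt t)=O(\psi(t))$.

If it is unbounded and $\alpha=0$, then $\nu\ge1$ and $\phi(t)\asymp t^{\nu+1/2}$. The ratio is bounded exactly when $q\ge\nu+1$, that is, when $\mathcal D_\nu=0$.

If $\alpha>0$, then $\phi(t)\asymp t^\nu e^{\alpha t}$. The ratio is bounded exactly when $\beta=\alpha$ and $\kappa\ge\nu$. Now
$$t^{-\nu}M(e^{Nt}P_\alpha x)\to M(N^\nu P_\alpha x)/\nu!,$$
and injectivity of this limit implies that of $M(P_\alpha x)$, by (13). So by (10), the ratio is bounded exactly when the limit is injective for some $x$. $\square$

## VI. Concluding Remarks

The three terms of (4) correspond to three ways in which a process tells time. Shared fluctuations give accuracy $t^{-1/2}$. They also remove every ambiguity between widely separated offsets, which is why $h$ may be arbitrarily large. Modes on the imaginary axis are continually re-excited and can give integer powers of $t$. Unstable modes can give exponential accuracy, but they settle onto a single random orbit, so the agents must be able to synchronize from that orbit alone. This is why the slightest negative damping destroys the four-agent oscillator example.

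The observer is optimal in order only. The optimal constant is not determined here, nor is the optimal mean-square error when $A$ has eigenvalues with positive real part. The minimization in (4) is not convex, and no bound on its computational cost is claimed. The lower bound remains valid when the correlation graph is disconnected or when clock drift is also allowed, but the observer has not been shown to attain it in those settings.
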